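\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\poly}{\operatorname{poly}}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\begin{document}

\title{How the regularizer determines the running time of higher-order difference of convex programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Running time of regularized DC programming}
\institute{}
\maketitle

\begin{abstract}
We study the time needed to find an $\epsilon$-stationary point of $f+\psi-g$ on $\rset^n$. Here $f$ and $g$ are convex, with globally Lipschitz derivatives of all orders from one up to $p$ and $q$, and $\psi(x)=\sum_i\rho(x_i)$ for a fixed convex semialgebraic function $\rho$ with rational data. We attach to $\rho$ an explicit index $\kappa(\rho)\in[0,2]$, which records the sign of a fractional Laplacian at the singularities of its Moreau envelope, and we put $\alpha=1+1/\min\{p,q,1+\kappa(\rho)\}$. We prove two results, for every $\eta>0$. Firstly, the problem can be solved with $\poly(n)\,\epsilon^{-\alpha-\eta}$ work per unit of initial gap. For $\alpha<2$ this is achieved by a Newton method with line searches along Hessian eigenvectors. Secondly, no randomized algorithm solves it in time polynomial in the input length times $\epsilon^{-\alpha+\eta}$, provided that the Sink-of-Verifiable-Line problem has no polynomial shortcut. This hypothesis follows from the randomized strong exponential time hypothesis, indistinguishability obfuscation and one-way permutations. For $p,q\ge3$ and $\rho=|t|^\beta$ with $\beta$ rational, $\alpha$ equals $2$ at $\beta=1$, equals $\max\{4/3,2-1/\beta\}$ for $1<\beta<2$, and equals $\max\{4/3,\beta/(\beta-1)\}$ for $\beta>2$. For asymmetric powers it can be transcendental.
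\end{abstract}

\section{Introduction}
This paper concerns the difference of convex (DC) program
\begin{equation}\label{eq:problem}
\min_{x\in\rset^n}F(x):=f(x)+\psi(x)-g(x),\qquad \psi(x)=\sum_{i=1}^n\rho(x_i),
\end{equation}
where $f$ and $g$ are convex and smooth up to orders $p$ and $q$, and $\rho$ is a fixed convex semialgebraic function of one variable. Bounds on the variables, the $\ell_1$ norm, the Huber function and the bridge penalties $|t|^\beta$ all give regularizers of this form. We look for an \textit{$\epsilon$-stationary point}, that is, a point satisfying
\[ S_F(x):=\operatorname{dist}\bigl(0,\nabla f(x)-\nabla g(x)+\partial\psi(x)\bigr)\le\epsilon . \]

\noindent The DC algorithm \cite{PhaLe:97} and its proximal variants solve one convex subproblem per iteration. They need $\mathcal O(\epsilon^{-2})$ iterations, and this estimate is sharp \cite{AbbKle:24,GraToi:26}. Taylor models of order $p$ reduce the number of evaluations to $\mathcal O(\epsilon^{-1-1/p})$ for smooth problems \cite{NesPol:06,BirGar:17}, which is optimal \cite{CarDuc:20}. Necoara \cite{Nec:24} brought such models to DC programming, with order $p$ for $f$ and order $q$ for $g$. His method keeps $\psi$ inside a nonconvex subproblem. That subproblem is shown to be tractable when $q=1$, and when $p,q\le2$ and $\psi=0$.

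\medskip
\noindent Whether fewer iterations mean less time depends on $\psi$. For $\psi=0$ and Lipschitz third derivatives, He and Zhang \cite{HeZha:26} reach $\tilde{\mathcal O}(\epsilon^{-4/3})$ using only Hessians and linear algebra. For an unknown $\psi$, deterministic methods need $\Omega(\epsilon^{-2})$ proximal steps even if $f-g$ is a known quadratic \cite{HamMar:26}. Over a box, finding stationary points of a quadratic to exponential accuracy is CLS-complete \cite{FeaGol:24}, and the cubic Newton step is CLS-hard with only two negative eigenvalues \cite{KonPag:26}; see also \cite{AhmHal:26}. \textit{These results leave open which regularizers allow higher-order information to save running time, and how much it can save. We answer both questions for every separable convex semialgebraic regularizer, unconditionally for the upper bound and under a complexity hypothesis for the lower bound.}

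\medskip
\noindent\textit{Contributions.} The answer is given by an index $\kappa(\rho)\in[0,2]$ (Definition \ref{def:index}) and the numbers
\begin{equation}\label{eq:alpha}
\nu=\min\{p,\;q,\;1+\kappa(\rho)\},\qquad \alpha=1+1/\nu .
\end{equation}

(i) Under Assumption \ref{as:1} we find an $\epsilon$-stationary point with $\poly(n)\,\epsilon^{-\alpha-\eta}$ work per unit of initial gap, for any $\eta>0$ (Theorem \ref{th:upper}). No nonconvex subproblem is solved. The rate can be better than the smoothness of the proximal map of $\rho$ suggests. The reason is that certain singularities force a descent somewhere along an eigenvector of the Hessian, possibly far from the current point.

(ii) For every $\rho$, $p$ and $q$ we give a reduction from Sink-of-Verifiable-Line to \eqref{eq:problem} whose exponent matches (Theorem \ref{th:red}). Under Hypothesis \ref{hyp}, no algorithm of any order has an exponent below $\alpha$, even if it is given explicit formulas for $f$ and $g$ (Theorem \ref{th:lower}).

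(iii) The index has a closed form. For $p,q\ge3$ and $\rho=|t|^\beta$ with $\beta$ rational, we obtain:
\begin{center}
\begin{tabular}{c|cccccc}
$\beta$ & $1$ & $(1,\frac32]$ & $(\frac32,2)$ & $2$ & $(2,4)$ & $[4,\infty)$\\[2pt]\hline
\rule{0pt}{12pt}$\alpha$ & $2$ & $\frac43$ & $2-\frac1\beta$ & $\frac43$ & $\frac{\beta}{\beta-1}$ & $\frac43$
\end{tabular}
\end{center}
For $\rho=t_+^{5/3}+4t_-^{5/3}$ the exponent is the transcendental number
\[ 1+\Bigl(2+\frac2\pi\arctan\frac18\Bigr)^{-1}\approx1.481. \]

\medskip
\noindent Formula \eqref{eq:alpha} contains the familiar exponents $2$, $3/2$ and $4/3$ as special cases, and several of our tools come from earlier work. The difference of Moreau envelopes is from \cite{Hir:91,SunSun:23}. The alternation between curvature tests and a contracting Newton iteration follows \cite{HeZha:26}, and line searches for DC methods appear in \cite{AraFle:18}. Verifiable lines \cite{AbbKan:04,BitPan:15} were embedded in continuous landscapes in \cite{HubYog:20}. Dyadic checkpoints are used in \cite{Ben:89,FeaGor:20}, and penalized gate equations in \cite{FeaGol:24}. The main new ingredients are the index and its two uses, in Lemmas \ref{lem:key} and \ref{lem:power}.

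\section{Notations and preliminaries}
We write $t_\pm=\max\{\pm t,0\}$ and $t^{\langle a\rangle}=\sgn(t)|t|^a$, and $t_\pm^0$ is the indicator of $\{\pm t>0\}$. Norms are Euclidean unless marked. The letters $c,C$ denote positive constants that do not depend on $n$, on $\epsilon$ or on the particular instance. The Moreau envelope of $u$ is $u_\gamma(z)=\min_x\{u(x)+\|x-z\|^2/(2\gamma)\}$, and the minimizer is $\prox_{\gamma u}(z)$. For a function of one variable put
\[ \Delta u(t;R)=u(t+R)+u(t-R)-2u(t),\qquad \Psi_u(t;R)=\Delta u(t;R)-u''(t)R^2 . \]
Then $\Psi_u$ and $\partial_R\Psi_u$ vanish at $R=0$, and $\partial_R^2\Psi_u=\Delta u''$. In particular $\Psi_u=0$ for cubic polynomials.

For $0\le\tau\le2$, let $\mathcal P(\tau)$ be the class of functions with $|v^{(j)}(t)|\le C|t|^{\tau-j}$ for $t\ne0$ and $j=0,1,2$. If $v\in\mathcal P(\tau)$, then for all $t$ and $R>0$ there is an affine $\ell$ with $\ell(t)=v(t)$ and
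\begin{equation}\label{eq:aff}
|v-\ell|\le CR^2(|t|+R)^{\tau-2}\quad\text{on }[t-R,t+R].
\end{equation}
Indeed, take the tangent if $R\le|t|/2$ and a constant otherwise. (For $\tau=0$ we exclude the origin.) The right-hand side is nondecreasing in $R$, so $u''\in\mathcal P(\tau)$ implies
\begin{equation}\label{eq:psi}
|\partial_R^j\Psi_u(t;R)|\le CR^{4-j}(|t|+R)^{\tau-2},\qquad j=0,1,2.
\end{equation}

\noindent Let $\rho$ be proper, lower semicontinuous, convex and semialgebraic, and let $e=\rho_\gamma$. The function $e''$ is semialgebraic with values in $[0,1/\gamma]$. Hence it is analytic outside a finite set, its derivatives vanish at infinity, and it has one-sided Puiseux expansions at every point \cite{BocCos:98}. At a point $t_0$ there are two possibilities. Either $e''$ is $C^{1,1}$ near $t_0$, or
\begin{equation}\label{eq:sing}
e''(t_0+t)=\text{affine}(t)+\omega(t)+v(t),\qquad \omega(t)=c_+t_+^\tau+c_-t_-^\tau ,
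\end{equation}
where $0\le\tau<2$, $\omega$ is not affine, and $v$ satisfies the bounds of $\mathcal P(\tau')$ near $0$ for some $\tau'\in(\tau,2]$. In the second case we call $t_0$ a \textit{singular point of order $\tau$}. For $\tau<\kappa<2$ define
\[ J_\pm(\kappa)=\int_0^\infty\Delta\omega(\pm1;R)\,R^{-1-\kappa}\,dR . \]
Up to a positive factor, this is $-(-d^2/dt^2)^{\kappa/2}\omega$ evaluated at $\pm1$. With $\mathrm B$ denoting the beta function,
\begin{equation}\label{eq:J}
\begin{aligned}
J_\pm(\kappa)&=\mathrm B(\tau+1,\kappa-\tau)\,\bigl(c_\mp+\Theta(\kappa)c_\pm\bigr),\\
\Theta(\kappa)&=\sin(\pi\tau)\cot(\pi\kappa/2)-\cos(\pi\tau).
\end{aligned}
\end{equation}
To see this, write
\begin{equation}\label{eq:delta}
\Delta\omega(1;R)=c_+\bigl[(1+R)^\tau+(1-R)_+^\tau-2\bigr]+c_-(R-1)_+^\tau .
\end{equation}
The last term contributes $c_-\mathrm B(\tau+1,\kappa-\tau)$. By analytic continuation of Euler's integrals, the bracket contributes $c_+[\mathrm B(-\kappa,\kappa-\tau)+\mathrm B(-\kappa,\tau+1)]$. The reflection formula then gives \eqref{eq:J}.

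\begin{definition}\label{def:index}
The index of a singular point is the infimum of all $\kappa\in(\tau,2)$ with $\max\{J_+(\kappa),J_-(\kappa)\}>0$, and it is $2$ if there is no such $\kappa$. The index $\kappa(\rho)$ is the least index of a singular point, and it is $2$ if there is no singular point.
\end{definition}

\begin{lemma}\label{lem:index}
The number $\kappa(\rho)$ does not depend on $\gamma$. A singular point of order $0$ has index $0$. If $\kappa$ lies strictly between the order and the index of a singular point, then $J_+(\kappa)<0$, $J_-(\kappa)<0$ and $c_++c_-<0$.
\end{lemma}
\begin{proof}
Let $\tilde e=\rho_{\gamma+\lambda}$. Then $\tilde e''(z+\lambda e'(z))=e''(z)/(1+\lambda e''(z))$, and the denominator is bounded away from zero. So jumps correspond to jumps. If $\tau>0$ and $w=1+\lambda e''(t_0)$, the change of variable is $\tilde t=wt+\mathcal O(t^2+|t|^{1+\tau})$. Substituting it in \eqref{eq:sing} gives the same expansion with $\omega$ multiplied by $w^{-2-\tau}>0$. Since the roles of $e$ and $\tilde e$ are symmetric, the first claim follows.

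If $\tau=0$, then $\Theta=-1$ and $J_+=-J_-\neq0$. If $\tau=1$, then $\Theta=1$, and both $J_\pm$ are positive multiples of $c_++c_-\ne0$. Otherwise $\Theta$ is strictly monotone and $\Theta(\tau)=1$. Each function $c_\mp+\Theta c_\pm$ is then strictly monotone or a nonzero constant. It is nonpositive on the open interval between the order and the index, so it is negative there. Letting $\kappa\downarrow\tau$ gives $c_++c_-\le0$, and equality would force $J_++J_-=0$. \qed
\end{proof}

\begin{example}
For the $\ell_1$ penalty, the Huber function and the indicator of a bounded interval, $e''$ has a jump and $\kappa(\rho)=0$. Now let $\rho=|t|^\beta$.

If $2<\beta<4$, then $\tau=\beta-2$ and $c_+=c_->0$, so $\kappa(\rho)=\beta-2$.

If $4/3<\beta<2$, then $\prox_\rho(z)\sim(z/\beta)^{\langle1/(\beta-1)\rangle}$. Thus $\tau=(2-\beta)/(\beta-1)$ and $c_+=c_-<0$, and $J_\pm>0$ exactly when $\Theta<-1$. This never happens for $\tau\ge1$, and it means $\kappa>\tau+1$ for $\tau<1$. So $\kappa(\rho)=\min\{2,1/(\beta-1)\}$.

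The remaining $\beta>1$ have no singular point.

Finally, for $\rho=t_+^{5/3}+4t_-^{5/3}$ we have $\tau=1/2$, $c_+=8c_-<0$ and $\Theta=\cot(\pi\kappa/2)$. Hence $\kappa(\rho)=1+\frac2\pi\arctan\frac18$. This is transcendental by the Gelfond--Schneider theorem, because $(8+i)/(8-i)$ is not a root of unity. \qed
\end{example}

\section{An envelope Newton algorithm}
We work under the following conditions.
\begin{assumption}\label{as:1}
\begin{enumerate}
\item The convex function $f$ has Lipschitz derivatives of orders $1,\dots,p$ on $\rset^n$, and the convex function $g$ has Lipschitz derivatives of orders $1,\dots,q$ on $\rset^n$. All Lipschitz constants are at most $\mathcal L$.
\item The function $\rho$ is proper, lower semicontinuous, convex, and semialgebraic over $\mathbb Q$. Its domain is not a single point.
\item $F^*=\inf F>-\infty$, and a point $x_0\in\operatorname{dom}\psi$ is given.
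\end{enumerate}
\end{assumption}
We regard $\rho,p,q$ and $\mathcal L$ as fixed. Unlike \cite{Nec:24}, we also bound the derivatives of lower order. If $\nu=1$, the proximal gradient method already has exponent $\alpha=2$. So in this section and the next we assume $\nu>1$, which makes $e$ twice continuously differentiable. Put $h=g-f$, $\gamma=1/(4\mathcal L)$, $e=\rho_\gamma$, and
\[ E(z)=\psi_\gamma(z)-h_\gamma(z)=\sum_ie(z_i)-h_\gamma(z). \]

\begin{lemma}\label{lem:env}
We have $E\ge F^*$, $E(x_0+\gamma\nabla h(x_0))\le F(x_0)$, and
\[ S_F(\prox_{\gamma\psi}(z))\le\tfrac32\|\nabla E(z)\|\quad\forall z. \]
The Hessian of $h_\gamma$ is bounded and Lipschitz. If $p,q\ge3$, its third derivative is Lipschitz too. The constants depend only on $\mathcal L$.
\end{lemma}
\begin{proof}
Let $x=\prox_{\gamma\psi}(z)$ and $x'=\prox_{\gamma h}(z)$. Using $x$ as a candidate in $h_\gamma(z)$ gives $E(z)\ge F(x)$. Using $x'$ as a candidate in $\psi_\gamma(z)$ gives $E(z)\le F(x')$, and $x'=x_0$ when $z=x_0+\gamma\nabla h(x_0)$. Next, $\nabla E(z)=(x'-x)/\gamma$ and $\nabla E(z)+\nabla h(x')-\nabla h(x)\in\partial F(x)$. Since $\gamma\|\nabla^2h\|\le1/2$, the bound on $S_F$ follows. Finally, with $M=\nabla^2h(x')$, the Jacobian of $z\mapsto x'$ is $(I+\gamma M)^{-1}$ and $\nabla^2h_\gamma(z)=M(I+\gamma M)^{-1}$. The chain rule gives the last claims. \qed
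\end{proof}

\noindent Fix $\kappa\in(0,\nu-1)$ different from the orders of all singular points. The constants $\lambda>1$ and $\tau_0>0$ below come from Lemma \ref{lem:key}, $C_0$ is a large constant, and $\mathbf e_i$ are the coordinate vectors.

\begin{center}
\fbox{\parbox{11.3cm}{
\textbf{Algorithm EN-DC}

\smallskip
Given $\epsilon\in(0,1)$, set $z=x_0+\gamma\nabla h(x_0)$ and
\[ r=(\epsilon/5)^{1/(\kappa+1)},\qquad\theta=(C_0n^2)^{-1/\tau_0},\qquad\varrho=\theta/(4000n^{3/2}). \]
Step 1: compute a spectral decomposition $\nabla^2E(z)=\sum_i\mu_iv_iv_i^T$. Let $A$ have the columns $a_i=\bigl(r^{\kappa+2}/(|\mu_i|+r^\kappa)\bigr)^{1/2}v_i$, and put
\[ \phi(u)=r^{-\kappa-2}\bigl(E(z+Au)-E(z)\bigr),\qquad b=\nabla\phi(0). \]
Step 2: evaluate $\phi$ at the following trial points:

\quad(T1) $\pm\lambda^j\mathbf e_i$, for all $i$ and all integers $j\ge0$ with $\lambda^j\|a_i\|\le1$;

\quad(T2) $\theta w/3$, for all $w\in\mathbb Z^n$ with $\|w\|_1\le3$;

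\quad(T3) $-\varrho b/(2\|b\|)$, if $b\neq0$.

If some trial point $u$ has $\phi(u)\le-\varrho^2/32$, set $z=z+Au$ and go to Step 1.

\smallskip
Step 3: starting from $u=0$, repeat $u\leftarrow\nabla^2\phi(0)u-\nabla\phi(u)$ until $\|\nabla E(z+Au)\|\le3r^{\kappa+1}$. Return $\prox_{\gamma\psi}(z+Au)$.
}}
\end{center}

\noindent Step 3 is a regularized Newton iteration with a frozen Hessian. The points (T2) and (T3) are local tests. The points (T1) form a line search that extends from the local scale, at most $r$, up to unit distance. These long steps are what exploits the sign of $J_\pm$. An evaluation of $E$ and its first two derivatives requires the scalar proximal map of $\rho$, its derivative, and the fixed point of the $\frac12$-contraction $x\mapsto z-\gamma\nabla h(x)$.

\section{Convergence analysis for EN-DC}
The first lemma shows that wherever $e''$ is far from affine, a weighted sum of the remainders $\Psi_e$ over all larger scales is very negative.

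\begin{lemma}\label{lem:key}
There are constants $\lambda>1$ and $\tau_0\in(0,\kappa]$ and a function $M(t,\sigma)\ge1$ with the following properties, for all $t\in\rset$ and $\sigma,\theta\in(0,1]$.
\begin{enumerate}
\item $\sum_{j\ge0}\lambda^{-j(\kappa+2)}\Psi_e(t;\lambda^j\sigma)\le\sigma^{\kappa+2}\bigl(C-cM(t,\sigma)\bigr)$.
\item There is an affine $\ell$ with $\ell(t)=e''(t)$ such that $|e''-\ell|\le C\theta^{\tau_0}\sigma^\kappa M(t,\sigma)$ on $[t-\theta\sigma,t+\theta\sigma]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Using smooth cutoffs, write $e''=w_0+\sum_lw_l(\cdot-t_l)$, where $t_l$ are the singular points and $\tau_l>0$ their orders. Here $w_0$ is bounded with a bounded second derivative. Each $w_l\in\mathcal P(\tau_l)$ has compact support, and $w_l-\omega_l\in\mathcal P(\tau')$ for all $\tau'$ slightly above $\tau_l$. Put
\[ M(t,\sigma)=1+\sum_{l:\,\tau_l<\kappa}(|t-t_l|+\sigma)^{\tau_l-\kappa},\qquad\tau_0=\min\{\kappa,\min_l\tau_l\}. \]
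The second statement follows from \eqref{eq:aff} with $R=\theta\sigma$, because
\[ (\theta\sigma)^2(|t|+\theta\sigma)^{\tau-2}\le\theta^\tau\sigma^2(|t|+\sigma)^{\tau-2}\le\theta^\tau\sigma^\kappa(|t|+\sigma)^{\tau-\kappa}. \]
The pieces with $\tau_l>\kappa$, and $w_0$, contribute at most $C(\theta\sigma)^\kappa$.

For the first statement put $R_j=\lambda^j\sigma$ and $\Sigma u=\sum_{j\ge0}R_j^{-\kappa-2}\Psi_u(t;R_j)$. We must show that $\Sigma e\le C-cM$, and we treat the pieces separately. If $u''$ is $w_0$, or $w_l$ with $\tau_l>\kappa$, then $|\Psi_u|\le CR^2\min\{1,R^{\tau}\}$ for some $\tau>\kappa$. Hence $|\Sigma u|\le C$.

Consider a singular point of order $\tau<\kappa$, and translate it to $0$. We claim that if $\lambda$ is close enough to $1$, then the homogeneous function $u$ with $u''=\omega$ satisfies
\begin{equation}\label{eq:claim}
\Sigma u\le-c(|t|+\sigma)^{\tau-\kappa}\qquad\forall t\in\rset,\ \sigma>0.
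\end{equation}
The claim suffices. Indeed, choose $\tau'\in(\tau,\kappa)$ close to $\tau$. By \eqref{eq:psi}, the piece $w_l-\omega$ contributes at most
\[ C\sum_{j\geq0}R_j^{2-\kappa}(|t|+R_j)^{\tau'-2}\le C(|t|+\sigma)^{\tau'-\kappa}\le\tfrac c2(|t|+\sigma)^{\tau-\kappa}+C . \]

We now prove \eqref{eq:claim}. By Lemma \ref{lem:index}, $J_\pm(\kappa)<0$ and $c_++c_-<0$. For $t=0$, $\Psi_u(0;R)$ is a positive multiple of $(c_++c_-)R^{\tau+2}$, and the claim is clear. By homogeneity and reflection it remains to take $t=1$. Put $K(R)=\Psi_u(1;R)$, so that $K''$ is given by \eqref{eq:delta}. For $R\le1$ it has the sign of $c_+(\tau-1)$. For $R>1$ it has the sign of $c_-+c_+Q(R)$, where
\[ Q(R)=\frac{(R+1)^\tau-2}{(R-1)^\tau},\qquad Q'(R)=\frac{2\tau\bigl(1-(R+1)^{\tau-1}\bigr)}{(R-1)^{\tau+1}} . \]
Thus $Q\equiv1$ if $\tau=1$. Otherwise $Q$ moves monotonically from $\sgn(\tau-1)\cdot\infty$ to $1$. Since $c_++c_-<0$, the function $K''$ changes sign at most once, from positive to negative. As $K(0)=K'(0)=0$, there is $R_0\ge0$ such that $K\ge0$ on $[0,R_0]$ and $K\le0$ on $[R_0,\infty)$. Moreover $K(R)\le-cR^{\tau+2}$ for $R$ beyond some $R_1\geq1$.

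By \eqref{eq:psi}, $K(R)R^{-\kappa-2}$ has finite total variation on $(0,\infty)$. Two integrations by parts give, uniformly in $\sigma$,
\[ \log\lambda\sum_{j\in\mathbb Z}K(R_j)R_j^{-\kappa-2}=\frac{J_+(\kappa)}{(\kappa+1)(\kappa+2)}+\mathcal O(\log\lambda). \]
Fix $\lambda$ so that this two-sided sum is at most $-c$. If $\sigma\le R_0$, the terms with $j<0$ are nonnegative, so $\Sigma u\le-c$. If $\sigma>R_0$, all terms of $\Sigma u$ are nonpositive, and the first one with $R_j\ge R_1$ is at most $-c(1+\sigma)^{\tau-\kappa}$. This proves \eqref{eq:claim}. \qed
\end{proof}

\begin{lemma}\label{lem:step}
If $C_0$ is large enough and $\phi>-\varrho^2/16$ at every trial point, then Step 3 stops after $\mathcal O(\log(2/\epsilon))$ repetitions.
\end{lemma}
\begin{proof}
Note that $\|A\|\le r$, and that $\nabla^2\phi(0)$ is diagonal with entries $d_i=\mu_i/(|\mu_i|+r^\kappa)\in(-1,1)$. Put $\Psi_E(w)=E(z+w)+E(z-w)-2E(z)-\nabla^2E(z)[w]^2$.

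\textit{The line searches.} Fix a column $a=a_i$. If $\lambda^j\|a\|\le1$, the test (T1) gives $\Psi_E(\lambda^ja)\ge-3\lambda^{2j}r^{\kappa+2}$. For larger $j$, the bound on $\nabla^2E$ gives $\Psi_E(\lambda^ja)\ge-C\lambda^{2j}\|a\|^2$. Therefore
\[ \sum_{j\ge0}\lambda^{-j(\kappa+2)}\Psi_E(\lambda^ja)\ge-Cr^{\kappa+2}-C\|a\|^{\kappa+2}\ge-Cr^{\kappa+2}. \]
Let $\kappa'=\min\{p,q,3\}-1>\kappa$. By Lemma \ref{lem:env}, the part of $\Psi_E(w)$ that comes from $h_\gamma$ is at most $C\|w\|^2\min\{1,\|w\|^{\kappa'}\}$ in absolute value. It contributes at most $Cr^{\kappa+2}$ to the sum. Applying Lemma \ref{lem:key}.1 to each coordinate, we get
\[ \sum_{l:\,A_{li}\neq0}|A_{li}|^{\kappa+2}M(z_l,|A_{li}|)\le Cr^{\kappa+2}. \]
In particular, $\sigma_l=\max_i|A_{li}|$ satisfies $\sigma_l^{\kappa+2}M(z_l,\sigma_l)\le Cr^{\kappa+2}$ for every $l$.

\textit{A cubic approximation.} Let $\|u\|_1\le\theta$. Then $|(Au)_l|\le\theta\sigma_l$, and the $l$th row of $A$ has squared norm at most $n\sigma_l^2$. Use Lemma \ref{lem:key}.2 for each coordinate and Taylor's formula for $h_\gamma$. We obtain a cubic polynomial $P$ that agrees with $\phi$ to second order at $0$ and satisfies
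\[ \|\nabla^2\phi(u)-\nabla^2P(u)\|\le Cn^2\theta^{\tau_0}\le1/8\qquad\text{for }\|u\|_1\le\theta . \]
On this set $|\phi(u)-P(u)|\le\|u\|^2/16$, and so $\phi(u)+\phi(-u)\le\sum_id_iu_i^2+\|u\|^2/8$.

\textit{The local tests.} At $u=\theta\mathbf e_i$ the last inequality and (T2) give $d_i>-1/4$, hence $\mu_i>-r^\kappa/3$. At every point of (T2) they give $|P|\le2\theta^2$. Taking third differences, each entry of $D^3P$ is at most $432/\theta$ in absolute value. Thus $\varrho\|D^3P\|\le1/8$. The function
\[ \tilde\phi(u)=\phi(u)+\tfrac12\langle(I-\nabla^2\phi(0))u,u\rangle\ge\phi(u) \]
therefore satisfies $\|\nabla^2\tilde\phi(u)-I\|\le1/4$ for $\|u\|\le\varrho$. If $\|b\|\ge\varrho/2$, the point (T3) would have $\phi\le-\varrho^2/4+5\varrho^2/32<-\varrho^2/16$. So $\|b\|<\varrho/2$.

The map in Step 3 is $u\mapsto u-\nabla\tilde\phi(u)$. It is a $\frac14$-contraction of the ball $\|u\|\le\varrho$ into itself, and after $j$ repetitions $\|\nabla\tilde\phi(u)\|\le4^{-j}$. With $B=\sum_i(|\mu_i|-\mu_i+r^\kappa)v_iv_i^T$ we have $\|B\|\le2r^\kappa$ and
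\[ \nabla\tilde\phi(u)=r^{-\kappa-2}A^T\bigl(\nabla E(z+Au)+BAu\bigr). \]
Since $r^{\kappa+2}\|A^{-1}\|\le C$, we conclude that $\|\nabla E(z+Au)\|\le2r^{\kappa+1}+C4^{-j}$. \qed
\end{proof}

\begin{theorem}\label{th:upper}
Let Assumption \ref{as:1} hold, let $\alpha$ be given by \eqref{eq:alpha}, and let $\eta>0$. There is a constant $C=C(\rho,p,q,\mathcal L,\eta)$ such that, for all $\epsilon\in(0,1)$, an $\epsilon$-stationary point of \eqref{eq:problem} can be found with at most
\[ Cn^C\,\bigl(1+F(x_0)-F^*\bigr)\,\epsilon^{-\alpha-\eta} \]
operations. An operation is an arithmetic operation, a spectral decomposition, or an evaluation of $E$ with its first two derivatives and the two proximal points. If $\nu=1$, it is a proximal gradient step.
\end{theorem}
\begin{proof}
For $\nu=1$ this is the classical bound. Otherwise, each return to Step 1 lowers $E$ by at least $\varrho^2r^{\kappa+2}/32$. By Lemma \ref{lem:env}, there are at most $\poly(n)(F(x_0)-F^*)\epsilon^{-(\kappa+2)/(\kappa+1)}$ such returns. Each uses $\mathcal O(n^3+n\log(2/\epsilon))$ trial points. By Lemma \ref{lem:step}, Step 3 stops, and its output satisfies $S_F\le\frac92r^{\kappa+1}\le\epsilon$. It remains to choose $\kappa$ close to $\nu-1$. \qed
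\end{proof}

\noindent The operations need not be exact. A spectral decomposition with small backward error is exact for $E$ plus a small quadratic, and Lemma \ref{lem:step} applies to that function too. The gap between the thresholds $\varrho^2/32$ and $\varrho^2/16$ absorbs errors in function values and in the trial points. Step 3 and the computation of $\prox_{\gamma h}$ are contractions. All tolerances involved are inverse polynomial in $n/\epsilon$ and the initial gap, so logarithmically many digits suffice to approximate the output within distance $\epsilon$.

\section{A matching lower bound}
An instance of \textit{Sink-of-Verifiable-Line} (SVL) consists of a length $N=2^L$, a label $v_0\in\{\pm1\}^m$, and Boolean circuits $S$ and $V$. Put $v_{i+1}=S(i,v_i)$. It is promised that $V(i,u)=1$ if and only if $u=v_i$, for $1\le i\le N$. The task is to find $v_N$. We write $s\ge L+m$ for the size of the instance, and we may assume that each label $v_i$ contains its position $i$. Following the line takes time $N\poly(s)$.

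\begin{hypothesis}\label{hyp}
For no $\eta>0$ is there a randomized algorithm that solves SVL with probability at least $2/3$ in time $N^{1-\eta}\poly(s)$.
\end{hypothesis}

\noindent Section \ref{sec:hyp} derives this from standard assumptions. The following reduction is unconditional.

\begin{theorem}\label{th:red}
Let $\rho$ satisfy Assumption \ref{as:1}.2, let $p,q\ge1$, and let $\eta>0$. There are $D\in(2,4]$ with $D/(D-1)>\alpha-\eta$ and a polynomial-time map from SVL instances to pairs consisting of a problem \eqref{eq:problem} and an accuracy $\epsilon\ge N^{-(D-1)/D}/\poly(s)$, with the following properties.
\begin{enumerate}
\item Assumption \ref{as:1} holds with $\mathcal L$ depending only on $\rho,p,q$, and $F(x_0)-F^*\le Cn$. Each of $f,g$ is a rational quadratic plus rational multiples of two fixed, efficiently computable functions of single coordinates.
\item The label $v_N$ can be read from any point within distance $\epsilon$ of an $\epsilon$-stationary point.
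\end{enumerate}
\end{theorem}

\noindent The proof has three parts. We first encode the line in a trigonometric function whose rapidly changing variables carry little weight. We then build the function $|y|^D$ from a singularity of $\rho$. Finally we build cosines from $|y|^D$. In this section, \textit{polynomial} means bounded by a polynomial in $s$, and \textit{small} means at most a suitably chosen inverse polynomial.

Each variable $x_i$ will have a level $\ell(i)\in\{0,\dots,L+1\}$, and we measure gradients by
\[ \|\nabla T\|_*=\max_i2^{-\ell(i)}|\partial_iT| . \]
Suppose that $T=\sum_k2^kT_k$, where $T_k$ depends only on variables of level at least $k$. Then changing every $\nabla T_k$ by at most $\upsilon$ in the maximum norm changes $\nabla T$ by at most $2\upsilon$ in this norm.

\begin{lemma}\label{lem:trig}
One can compute in polynomial time a polynomial bound $K\ge4$ and a function
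\[ T(x)=\sum_i2^{\ell(i)}\Bigl(\frac{\mu_i}2x_i^2+b_ix_i\Bigr)+\sum_j2^{k_j}c_j\cos A_j(x) \]
with the following properties. Each $A_j$ is affine, depends only on variables of level at least $k_j$, and has coefficients of total absolute value at most $K$. There are at most $K$ variables and $K$ cosines, $\mu_i,c_j\in[1/K,K]$, and $|b_i|\le K$. If $\|\nabla T(x)\|_*\le1/K$, then a designated block $z$ of $x$ satisfies $v_{N,l}z_l\ge1/2$ for $l=1,\dots,m$.
\end{lemma}
\begin{proof}
\textit{Step 1: the landscape.} Let $\varphi(t)=(1-t)_+^2$ for $t\ge-1$ and $\varphi(t)=8-(3+t)_+^2$ for $t\le-1$. For $z\in\rset^m$ and a label $v$ put
\[ d(z,v)=20\sum_l\varphi(v_lz_l)\le\bar d:=160m . \]
If $d(z,v)\le5$, then $v_lz_l\ge1/2$ for all $l$. Take smooth monotone functions $\chi_1,\chi_2$ with values in $[0,1]$, such that $\chi_1$ rises from $0$ to $1$ on $[3,4]$ and $\chi_2$ falls from $1$ to $0$ on $[1,2]$. Let $\chi_3(d)=(1-d/5)_+^2$.

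For $0\le k\le L$ introduce two registers $z_{k,0},z_{k,1}\in\rset^m$ of level $k+1$. To a dyadic interval $I=(a,a+2^k]\subseteq(0,N]$ assign the label $v_I=v_{a+2^k}$, the register $z_I=z_{k,\,(a/2^k)\bmod2}$, and the number $d_I=d(z_I,v_I)$. For $k=0$ put $H_I=U_I=d_I/\bar d$. For $k\geq1$, let $I',I''$ be the left and right halves of $I$, and put
\begin{align*}
H_I&=\chi_1(d_{I'})H_{I'}+\chi_2(d_{I'})H_{I''}+U_I,\\
U_I&=M_{k-1}\bigl(1-\chi_2(d_{I'})\bigr)+2^k\bigl(2-\chi_3(d_{I'})-\chi_3(d_{I''})(1-d_I/\bar d)\bigr),
\end{align*}
where $M_k=(2k+1)2^k$. By induction $0\le H_I\le M_k$. It follows that $H=H_{(0,N]}$ is nondecreasing in each $d_J$, when these are regarded as independent variables. Let $\Lambda_I$ be the product of the factors $\chi_1,\chi_2$ on the path from the root to $I$, so that $H=\sum_I\Lambda_IU_I$. Since $\chi_1\chi_2=0$, at most one interval of each length has $\Lambda_I\ne0$.

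Suppose that $d_{(0,N]}\ge1$. Take a shortest interval $I$ with $\Lambda_I=1$ and $d_I\ge1$, and let $|I|=2^k$. If $k=0$, put $J=I$. If $k\ge1$, minimality gives $d_{I'}<4$, and there are two cases.
\begin{itemize}
\item If $d_{I'}\ge1$, put $J=I'$. Then $\partial H/\partial d_J\ge2^k|\chi_3'(4)|$.
\item If $d_{I'}<1$, then $\Lambda_{I''}=1$, so $d_{I''}<1$ by minimality. Put $J=I$. Then $\partial H/\partial d_J\ge2^k\chi_3(1)/\bar d$.
\end{itemize}
In every case $d_J\ge1$ and $\partial H/\partial d_J\ge|J|/(2\bar d)$. Any other interval with the same register has a parent with $\Lambda=0$, so it contributes nothing to $\nabla_{z_J}H$.

Choose $l$ with $20\varphi(t)\ge1/m$, where $t=v_{J,l}z_{J,l}$. Then $t<1$. Put $\mu=1/(m\bar d)$ and
\[ G=H+\frac\mu2\sum_{k}2^k\bigl(\|z_{k,0}\|^2+\|z_{k,1}\|^2\bigr). \]
We have $\partial G/\partial t\le|J|(10\varphi'(t)/\bar d+\mu t)$. This is at most $-\mu|J|$: for $t\le-1$ because of the second term, and for $|t|<1$ because $\varphi'=-2\sqrt\varphi$. Hence
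\begin{equation}\label{eq:land}
\|\nabla G\|_*<\mu/2\quad\Longrightarrow\quad d(z_{L,0},v_N)<1 .
\end{equation}
Moreover $H=\sum_k2^kG_k$, where $G_k=2^{-k}\sum_{|I|=2^k}\Lambda_IU_I$ depends only on variables of level at least $k$.

\textit{Step 2: computing $G_k$ stably.} A \textit{network} is a straight-line program with polynomially many gates $a_j=\phi_j(\cdot,\cdot)$, whose arguments are inputs or earlier gates. We require that $\phi_j$ be efficiently computable, and that $\phi_j$, $\nabla\phi_j$ and the Lipschitz constant of $\nabla\phi_j$ be polynomially bounded on $\rset^2$. The gain of a gate is $\max\{1,\sup\|\nabla\phi_j\|_1\}$. A network is \textit{stable} if the product of the gains along every path is polynomial. Gates can be made bounded by composing them with smooth $1$-Lipschitz truncations.

Balanced trees compute sums, and products of numbers in $[0,1]$, stably. Boolean circuits can also be evaluated stably. The gate $-\frac12\bigl(a+b-\sqrt{(a-b)^2+\upsilon^2}\bigr)$ has gain $1$ and is within $\upsilon$ of $-\min\{a,b\}$, which implements NAND on signs. For small $\upsilon$, inputs of absolute value at least $1/2$ give outputs of the correct sign and of absolute value at least $1/4$. A final threshold gate produces truth values in $[0,1]$ that are exact for such inputs.

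Let $\tilde\varphi$ be a $C^{1,1}$ function that equals $\varphi(|t|)$ for $|t|\ge1/2$ and is at least $1/4$ elsewhere. Using the truth value just described, put
\[ \hat d=5+\Bigl(20\sum_l\tilde\varphi(z_l)-5\Bigr)V(b,\sgn z). \]
By the promise, $\min\{\hat d,5\}=\min\{d(z,v_b),5\}$ for every $z$. So $\chi_1,\chi_2,\chi_3$ can be evaluated at $d(z,v_b)$ from the position $b$ alone.

Now group the intervals $I=(a,a+2^k]$ by the lowest nonzero binary digit $j$ of $a$, with $a=0$ as a separate group. In group $j$, the product $\Lambda_I$ contains the factor $\chi_2(d(z_{j,0},v_a))$. So only the interval whose position $a$ is written in $\sgn z_{j,0}$ can contribute. Evaluate this factor as above, with the predicate that $\sgn z_{j,0}$ is a valid label whose position has lowest nonzero digit $j$. When the factor is nonzero, $a$ and $v_a$ are read exactly, and they determine all positions that occur in $\Lambda_IU_I$. The label $v_I$ needed for $d_I$ is $S(a,v_a)$ if $k=0$. If $k\ge1$, it is $\sgn z_{I''}$ whenever $\chi_3(d_{I''})\neq0$. Thus each group is a product of $\mathcal O(L)$ computable factors, and a stable network computes $G_k$ exactly for all values of the registers.

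\textit{Step 3: removing the depth.} Make the gates of this network into new variables of level $k$. Let $B$ bound all $|\phi_j|$, and let $\zeta$ be a bounded smooth $1$-Lipschitz function that is the identity on $[-B-1,B+1]$. Replace $G_k$ by
\[ \tilde G_k(z,a)=a_{\rm out}+W\sum_j\Bigl(\tfrac12a_j^2-\zeta(a_j)\phi_j+\tfrac12\phi_j^2\Bigr). \]
Suppose that $\|\nabla_a\tilde G_k\|_\infty\le\upsilon\le1$, and put $y_j=W(\phi_j-a_j)$. We show, from the last gate backwards, that $|a_j|\le B+1$ and
\begin{equation}\label{eq:adj}
y_j=\mathbf 1_{j={\rm out}}+\sum_{i>j}y_i\,\partial_{a_j}\phi_i-\partial_{a_j}\tilde G_k .
\end{equation}
If this holds for all later gates, stability bounds the right-hand side of \eqref{eq:adj} by a polynomial $K_1$ that does not depend on $W$. The right-hand side equals $W(\zeta'(a_j)\phi_j-a_j)$. For $W>K_1$ this forces $|a_j|\le B+1$, and then it equals $y_j$.

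So every gate equation holds up to $K_1/W$. By stability, each $a_j$ is within $\poly(s)/W$ of its exact value. The equations \eqref{eq:adj} are those of reverse differentiation, up to errors $\poly(s)(\upsilon+1/W)$, and $\nabla_z\tilde G_k=\sum_iy_i\nabla_z\phi_i$. Using stability once more,
\[ \|\nabla_z\tilde G_k-\nabla G_k\|_\infty\le\poly(s)(\upsilon+1/W). \]
Fix a large polynomial $W$, and let $\tilde G$ be $G$ with every $G_k$ replaced by $\tilde G_k$. By \eqref{eq:land}, if $\|\nabla\tilde G\|_*$ is small, then $d(z_{L,0},v_N)<1$.

\textit{Step 4: cosines.} The function $\tilde G$ has a diagonal quadratic part of the required form. Apart from the weights $2^k$, each other term is a bounded function of at most three variables, with a bounded Lipschitz gradient. Multiply each such term by a cutoff that equals $1$ on $[-X,X]^3$ and falls to zero within unit distance, and extend it periodically. The gradient bounds do not depend on $X$. So for a large polynomial $X$, the quadratic part makes $\|\nabla\cdot\|_*>1$ whenever $\|x\|_\infty>X$.

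Fej\'er means of polynomial degree approximate these gradients uniformly with small error, and Riemann sums compute their coefficients with small error. Discard constants and negligible coefficients, and absorb signs in the phases. The result is $T$. \qed
\end{proof}

\noindent The next lemma is the converse of Lemma \ref{lem:key}: a positive value of $J_\pm$ allows us to assemble a confining power. From now on $e=\rho_1$.

\begin{lemma}\label{lem:power}
Let $t_0$ be a singular point of order $\tau$. Let $D\in(\tau+2,4)$ be rational with $\max\{J_+(D-2),J_-(D-2)\}>0$. For $\upsilon,\delta\in(0,1/2)$ one can compute $\vartheta\in[\upsilon^C,1]$, independent of $\delta$, and at most $\upsilon^{-C}\log(1/\delta)$ pairs $(t_j,b_j)$ with $0<|t_j-t_0|\le1$ and $\sum_jb_j^2\le\upsilon$, such that $\Pi(y)=\sum_j\Psi_e(t_j;b_jy)$ satisfies
\begin{equation}\label{eq:power}
\begin{aligned}
|\Pi'(y)-\vartheta y^{\langle D-1\rangle}|&\le\upsilon\vartheta\bigl(|y|^{D-1}+\delta^{D-1}\bigr)&&\text{for }|y|\le1,\\
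|\Pi'(y)|&\le2\upsilon|y|&&\text{for all }y.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
By reflection assume that $J=J_+(D-2)>0$. Since $\Pi$ is even, take $0<y\le1$. Put $d=\tau+2$, let $u$ be homogeneous of degree $d$ with $u''=\omega$, and let $Z(R)=R^{1-D}\partial_R\Psi_u(1;R)$. By \eqref{eq:psi} and integration by parts,
\[ |Z(R)|+R|Z'(R)|\le C\min\{R^{4-D},R^{d-D}\},\qquad\int_0^\infty Z(R)\frac{dR}R=\frac J{D-1}. \]
Let $a_j=\lambda^j$ run over $[\delta/A,A]$, and put
\[ b_j=b\,a_j^{(D-d)/d},\qquad t_j=t_0+a_jb_j,\qquad\vartheta=\frac{b^dJ}{(D-1)\log\lambda}. \]
The parameters $\lambda>1$, $A>1$ and $b>0$ are chosen below. By homogeneity, the term $\omega$ in \eqref{eq:sing} contributes $b^dy^{D-1}\sum_jZ(y/a_j)$ to $\Pi'(y)$. If $j$ ran over all of $\mathbb Z$, this would be $\vartheta y^{D-1}(1+\mathcal O(\log\lambda))$. The omitted terms with $a_j>A$ add up to at most $C\vartheta A^{D-4}y^{D-1}$. Those with $a_j<\delta/A$ add up to at most
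\[ C\vartheta A^{d-D}y^{d-1}\delta^{D-d}\le C\vartheta A^{d-D}(y^{D-1}+\delta^{D-1}). \]
The affine term in \eqref{eq:sing} contributes nothing. All arguments of $e$ lie within $2bA^{D/d}$ of $t_0$, so by \eqref{eq:psi} the term $v$ contributes at most $C(bA^{D/d})^{\tau'-\tau}\vartheta y^{D-1}$.

Choose $\lambda-1$, then $1/A$, then $b$, as sufficiently high powers of $\upsilon$. This gives the first bound in \eqref{eq:power}, and also $\sum_jb_j^2\le Cb^2A^{2(D-d)/d}/\log\lambda\le\upsilon$. The second bound follows from $0\le e''\le1$. \qed
\end{proof}

\noindent\textit{Proof of Theorem \ref{th:red}.}
\textit{Step 1: the choice of $D$.} Suppose first that $\nu<\min\{p,q,3\}$, so that $\nu=1+\kappa(\rho)$. By Definition \ref{def:index}, Lemma \ref{lem:power} applies to rational numbers $D$ arbitrarily close to $\nu+1$. We call this the \textit{singular case}.

Otherwise $\nu=\min\{p,q,3\}$. Take $D=\nu+1$ if $\nu\ge2$, and a rational $D$ slightly above $2$ if $\nu=1$. Let $\Pi(y)$ be $\vartheta|y|^D/D$ times a fixed smooth cutoff equal to $1$ on $[-1,1]$, with $\vartheta=c\upsilon$. Then \eqref{eq:power} holds again, and $\Pi$ has Lipschitz derivatives of orders $1,\dots,\min\{p,q\}$.

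\textit{Step 2: a cosine from powers.} Put $\sigma=1/(D-1)<1$ and let $R$ be a large multiple of $\pi$. Let $c_\sigma=2\Gamma(\sigma+1)\cos(\pi\sigma/2)>0$. Let $a_\iota$ be a uniform grid on $[-R,R]$ with spacing $\varsigma$, and put $w_\iota=(2+\cos a_\iota)\varsigma/c_\sigma$. Define
\[ \Xi(t,y)=\frac{2R^\sigma}{c_\sigma}t^2+\sum_\iota w_\iota\Bigl(\frac{|y_\iota|^D}D-(t-a_\iota)y_\iota\Bigr). \]
Suppose that every $y_\iota$ is nearly stationary, in the sense that
\begin{equation}\label{eq:y}
|y_\iota-(t-a_\iota)^{\langle\sigma\rangle}|\le\upsilon_2(1+|t-a_\iota|).
\end{equation}
We claim that, for any small $\upsilon_1$, we can choose $R$, $1/\varsigma$ and $1/\upsilon_2$ polynomially large, in this order, so that
\begin{equation}\label{eq:cos}
|\partial_t\Xi+\sin t-\Omega(t)|\le\upsilon_1(1+|t|)\qquad\forall t\in\rset,
\end{equation}
where
\[ \Omega(t)=\frac2{c_\sigma}\Bigl(2R^\sigma t-\int_{-R}^R(t-a)^{\langle\sigma\rangle}da\Bigr). \]
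Indeed, replace $\sum_\iota w_\iota y_\iota$ by the corresponding integral, at the cost of a small multiple of $1+|t|$. Integration by parts gives
\[ \int_{-R}^R(t-a)^{\langle\sigma\rangle}\cos a\,da=\sigma\int_{-R}^R|t-a|^{\sigma-1}\sin a\,da . \]
The right-hand side is bounded uniformly in $t$ and $R$. For $|t|\le R/2$ it equals $c_\sigma\sin t+\mathcal O(R^{\sigma-1})$. This proves \eqref{eq:cos}.

The function $\Omega$ is odd. It is nondecreasing, because $(t+R)^{\langle\sigma\rangle}-(t-R)^{\langle\sigma\rangle}\le2R^\sigma$. By Taylor's formula, $|\Omega(t)|\le CR^{\sigma-2}|t|^3$ for $|t|\le R/2$.

Take $T$ from Lemma \ref{lem:trig}. For every $i$, add to it the zero function
\begin{equation}\label{eq:wall}
2^{\ell(i)}K^2\bigl[\cos(Kx_i)+\cos(Kx_i+\pi)\bigr].
\end{equation}
Then replace each cosine, including these, by a copy of $\Xi$ with its own variables $y_\iota$. The result has the form
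\[ \tilde T(x,y)=Q(x,y)+\sum_\iota q_\iota|y_\iota|^D/D, \]
where $Q$ is quadratic. If $y_\iota$ belongs to a cosine of weight $2^k$, then $q_\iota/2^k$ lies between an inverse polynomial and a polynomial.

\textit{Step 3: the instance.} For a parameter $\delta>0$, introduce the scales $\delta_i=\delta2^{\ell(i)/D}$ and $\delta_\iota=\delta q_\iota^{1/D}$, and the variables $X_i=\delta_ix_i$ and $Y_\iota=\delta_\iota y_\iota$. Then
\[ \vartheta\delta^D\tilde T=\hat Q(X,Y)+\sum_\iota\vartheta|Y_\iota|^D/D,\qquad\hat Q=\vartheta\delta^DQ . \]
A monomial of weight $2^k$ involves only variables of scale at least $\delta2^{k/D}/\poly(s)$. Since $D>2$, all nonconstant coefficients of $\hat Q$ are therefore at most $\poly(s)(\delta N^{1/D})^{D-2}$. Fix a small $\upsilon$, and with it $\vartheta$. Then choose $\delta=N^{-1/D}/\poly(s)$ so that all scales and all these coefficients are small. We use \eqref{eq:power} with the least of the scales in place of $\delta$.

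Choose rational $t_*$ and $c_*\in(0,1]$ such that $\rho$ is analytic near $[t_*-c_*,t_*+c_*]$. Let $\chi$ be a smooth cutoff, nonincreasing in $|t|$, equal to $1$ on $[-c_*/2,c_*/2]$ and supported in $[-c_*,c_*]$. Put
\[ \mathcal W(t)=(1-\chi(t))\bigl(\rho(t_*+t)-\rho(t_*)-\rho'(t_*)t+t^2\bigr). \]
Then $\mathcal W(t)-\rho(t_*+t)$ extends to a fixed smooth function whose derivatives of order at least two are bounded. The function $\mathcal W$ vanishes for $|t|\le c_*/2$. Its subgradients are zero or have the sign of $t$, and they have absolute value at least $2|t|$ for $|t|\ge c_*$. Define
\[ F=\hat Q(X,Y)+\sum_i\mathcal W(X_i)+\sum_\iota\bigl(\mathcal W(Y_\iota)+\Pi(Y_\iota)\bigr). \]
In the singular case, replace each term $e(t_j\pm b_jY_\iota)$ of $\Pi(Y_\iota)$ by
\[ \rho(u)+\tfrac12(u-t_j\mp b_jY_\iota)^2, \]
with a new variable $u$. In the coordinates $t_*+X_i$, $t_*+Y_\iota$ and $u$, we have $F=\psi-h$. Here $h$ is a quadratic plus multiples of two fixed functions of single coordinates, and $\|\nabla^2h\|\le C$. If $p\le q$, take $f=C\|\cdot\|^2-h$ and $g=C\|\cdot\|^2$. Otherwise take $f=C\|\cdot\|^2$ and $g=C\|\cdot\|^2+h$.

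Let $x_0=(t_*,\dots,t_*)$. Each coordinate has its own quadratic confinement, and the couplings are small. So for every point $w$ and every $\xi\in\partial F(w)$,
\[ F(w)-F(x_0)\ge\tfrac14\|w-x_0\|^2-Cn,\qquad\langle\xi,w-x_0\rangle\ge\tfrac12\|w-x_0\|^2-Cn . \]
The first inequality bounds the initial gap. The second confines all $1$-stationary points to $\|w-x_0\|\le C\sqrt n$, also after a slight rounding of the coefficients. So rounding them to polynomially many bits changes subgradients at such points by at most $\epsilon$. This proves the first statement. In the rest of the proof we ignore the rounding, at the cost of a factor $2$ in $\epsilon$.

\textit{Step 4: decoding.} Put $\epsilon=\vartheta\delta^{D-1}/\poly(s)$, with a large enough polynomial, and consider an $\epsilon$-stationary point. By strong convexity, each variable $u$ is within $\epsilon$ of $\prox_\rho(t_j\pm b_jY_\iota)$. So in both cases the stationarity conditions for $X$ and $Y$ hold, up to $\poly(s)\epsilon$, for the function containing $\Pi$ itself.

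We first verify \eqref{eq:y}. Let $t$ be the argument of the cosine to which $y_\iota$ belongs, and put $\bar t=t-a_\iota$. The condition for $Y_\iota$ reads
\[ \Pi'(Y_\iota)+\xi=\vartheta\delta_\iota^{D-1}(\bar t+\mathcal O(\upsilon)),\qquad\xi\in\partial\mathcal W(Y_\iota). \]
If $|Y_\iota|\le c_*/2$, then $\xi=0$, and \eqref{eq:power} gives $|y_\iota^{\langle D-1\rangle}-\bar t|\le C\upsilon(1+|\bar t|)$. Hence $|y_\iota-\bar t^{\langle\sigma\rangle}|\le C\upsilon^\sigma(1+|\bar t|)$.

If $|Y_\iota|>c_*/2$, the left-hand side of the condition has absolute value at least $c\vartheta|Y_\iota|$. This follows from the first bound in \eqref{eq:power} when $|Y_\iota|\le c_*$, and from the second bound otherwise. Thus $1+|\bar t|\ge c\delta_\iota^{2-D}|y_\iota|\geq c\delta_\iota^{1-D}$. So both $|y_\iota|$ and $|\bar t|^\sigma$ are at most $C\delta_\iota^{D-2}(1+|\bar t|)$. In both cases \eqref{eq:y} holds.

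Now divide the condition for $X_i$ by $\vartheta\delta_i^{D-1}$ and apply \eqref{eq:cos}. Letting $j$ run over all cosines, including those in \eqref{eq:wall}, we get
\begin{equation}\label{eq:final}
\Bigl|2^{-\ell(i)}\partial_iT(x)+\sum_j2^{k_j-\ell(i)}c_j\,\Omega(A_j(x))\,\partial_iA_j+\xi_i\Bigr|\le\upsilon_3(1+\|x\|_\infty).
\end{equation}
Here $\upsilon_3=K^C\upsilon_1+\mathcal O(\upsilon)$. The number $\xi_i$ is zero or has the sign of $x_i$, and it vanishes if $|X_i|\le c_*/2$.

Suppose that $|x_i|=\|x\|_\infty\ge1$. Since $\Omega$ is odd and monotone, the original cosines contribute at most $K^3\Omega(K|x_i|)$ in absolute value to the sum in \eqref{eq:final}. The two cosines in \eqref{eq:wall} contribute at least as much, with the sign of $x_i$. Hence
\[ |x_i|/K-K-K^3\le\upsilon_3(1+|x_i|), \]
and $\|x\|_\infty\le3K^4$ for small $\upsilon_3$. This bound does not depend on $R$ or $\delta$. So all $\xi_i$ vanish, and the terms with $\Omega$ are at most $K^CR^{\sigma-2}$. With $R$ large and $\upsilon_3$ small, \eqref{eq:final} gives $\|\nabla T(x)\|_*\le1/K$.

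By Lemma \ref{lem:trig}, the designated coordinates of $X$ have the signs of $v_N$ and absolute value at least $\delta/2>\epsilon$. This proves the second statement. Finally, $\epsilon=N^{-(D-1)/D}/\poly(s)$. \qed

\begin{theorem}\label{th:lower}
Assume Hypothesis \ref{hyp}. Let $\rho$ satisfy Assumption \ref{as:1}.2, let $p,q\ge1$, and let $\eta>0$. Consider explicitly given problems as in Theorem \ref{th:red}.1. No randomized algorithm returns, with probability at least $2/3$, a point within distance $\epsilon$ of an $\epsilon$-stationary point in time $\epsilon^{-\alpha+\eta}$ times a polynomial in the input length.
\end{theorem}
\begin{proof}
By Theorem \ref{th:red}, such an algorithm would solve SVL in time $N^{(\alpha-\eta)(D-1)/D}\poly(s)$. The exponent of $N$ is less than $1$. \qed
\end{proof}

\section{The hypothesis}\label{sec:hyp}
For completeness we derive Hypothesis \ref{hyp} from standard assumptions. The argument combines the hybrids of Bitansky, Paneth and Rosen \cite{BitPan:15} with the use of exhaustive search in \cite{BitGer:20}. The randomized strong exponential time hypothesis (SETH) states that for every $\eta>0$ there is $k$ such that $k$-SAT in $L$ variables has no randomized algorithm with running time $2^{(1-\eta)L}\poly(L)$.

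\begin{proposition}
Assume randomized SETH. Assume also that indistinguishability obfuscation for circuits and one-way permutations exist, secure against circuits of polynomial size. Then Hypothesis \ref{hyp} holds.
\end{proposition}
\begin{proof}
Suppose that an algorithm solves SVL in time $N^{1-\eta}\poly(s)$. Take a $k$-CNF formula in $L$ variables, and number its assignments $0,\dots,N-1$. Use the security parameter $\lambda=\lceil N^{\eta'}\rceil$. One-way permutations provide a puncturable pseudorandom function \cite{SahWat:14}, whose values at $0,\dots,N$ we call $v_0,\dots,v_N\in\{\pm1\}^\lambda$. They also provide an injective length-doubling pseudorandom generator $\mathcal G$.

Let the program $P(i,u)$ reject unless $u=v_i$. If $u=v_i$ it accepts, and it also outputs $v_{i+1}$ provided that $i<N$ and assignment $i$ does not satisfy the formula. A padded obfuscation of $P$ supplies $V$ and $S$, with $s=\poly(\lambda)$. Run the algorithm for its stated time, and answer ``unsatisfiable'' exactly when $V$ accepts its output at position $N$. For small $\eta'$ this takes time $\mathcal O(N^{1-\eta/2})$. If the formula is unsatisfiable, the promise holds and the answer is correct with probability at least $2/3$.

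Suppose instead that assignment $a$ satisfies the formula. For $a\le b\le N$, let $P_b$ be $P$ modified to reject all positions in $(a,b]$. Then $P_a=P$, and $P_b$ never outputs $v_{b+1}$. Puncture the key at $b+1$, and test $\mathcal G(u)=\mathcal G(v_{b+1})$ at that position. This does not change the function computed. Next replace $v_{b+1}$ by a random string, and then $\mathcal G(v_{b+1})$ by a random string. Except with probability $2^{-\lambda}$, the program now computes the same function as $P_{b+1}$.

Each of these changes is indistinguishable after obfuscation, even given $v_0$, and $N$ is polynomial in $\lambda$. Since $P_N$ accepts nothing at position $N$, we answer ``unsatisfiable'' with negligible probability. This works for every $k$ and contradicts SETH. \qed
\end{proof}

\section{Conclusions}
For a fixed separable convex semialgebraic regularizer, stationary points of \eqref{eq:problem} can be computed with any accuracy exponent above $1+1/\min\{p,q,1+\kappa(\rho)\}$. Under Hypothesis \ref{hyp}, no smaller exponent is possible. The same integral $J_\pm$ governs both directions. When it is negative, singularities of the regularizer force a descent along a Hessian eigenvector. When it is positive, they can store the state of a long computation. Our bounds allow a large polynomial in the dimension, and they do not settle what happens exactly at the critical exponent. A dimension-free algorithm and a classification of nonseparable regularizers remain open.

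\end{document}
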